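# Where Should a Federated Curriculum Rank Its Samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated curriculum of Vahidian et al., each client ranks its own samples by their loss under the current global model and trains on the easy ones first. Because the ranking moves with the model, training might lock onto whichever samples the initialization happens to fit. We show that whether this happens depends on where the ranking is done. We study least squares with symmetric log-concave clients that may otherwise differ arbitrarily. Ranking *within* clients gives a convex expected objective for every pacing function and every local sample size. Under any easy-first pacing, its minimizers have at most six times the optimal risk, and for Gaussian clients they are exactly optimal. Ranking the *pooled* data of Gaussian clients can instead produce exponentially many spurious local minima, or an unbounded risk ratio. Finally, we prove that the finite-sample federated algorithm converges from every initialization. For strongly log-concave clients, its squared error is $\tilde O(d/N+\epsilon^2)$, with $d$ parameters, $N$ samples in total and an $\epsilon$ fraction of corrupted labels.

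## 1. Introduction

Curriculum learning (CL) presents easy examples before hard ones [2]. When the model being trained decides what is easy, as in self-paced learning [3] and least trimmed squares [4], the training objective is a minimum over many possible selections of samples. Such objectives are generally nonconvex even for linear models, and minimizing them is NP-hard in the worst case [5]. The strongest global guarantees we know assume that one parameter explains the clean data, exactly or up to independent noise [6, 7, 8]. Heterogeneous clients in federated learning (FL) violate this assumption.

Vahidian et al. [1] brought CL into FL. In their experiments, scoring by the global model works best, and the gains grow with heterogeneity. They argue that easy samples make the objective more convex, but their argument holds the selected samples fixed. Their convergence theorems also assume that the biases of the clients' gradients sum to zero. This leaves open what happens when the selection responds to the model.

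Their algorithm never compares samples held by different clients. That looks like a concession to privacy, with a ranking of the pooled data as the ideal. We show that it can be what makes the problem convex.

**Contributions:** We analyze the objective that this algorithm follows, including the dependence of the ranking on the model. We address four questions.

**Q1:** *Does convexity survive re-ranking?*

**Q2:** *How much risk can a curriculum cost, and does the order matter?*

**Q3:** *What changes if one ranks the pooled samples, or the clients?*

**Q4:** *Does the algorithm converge globally when small local datasets are reused in every round?*

For linear least squares with symmetric log-concave clients, the answers are as follows.

- Ranking within clients always gives a convex expected objective. For strongly log-concave clients, the curriculum worsens its conditioning by a factor that is bounded independently of the pacing (Section 3.1).
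- Every curriculum is within a factor 6 of the optimal risk. No constant bound holds for anti-curricula (Section 3.2).
- Ranking across clients can create exponentially many local minima, even with Gaussian data (Sections 3.3 and 4).
- The algorithm converges from every initialization. Its statistical error depends on the total sample size, with no lower bound on the size of a local dataset (Section 5).

The link to convexity is a theorem on floating bodies due to Meyer and Reisner and to Ball [9, 10]. We apply it to curricula and prove the quantitative form needed for convergence rates. The proofs and a fuller account of earlier work are in the Supplementary Document.

## 2. Curriculum Components

There are $M$ clients. Client $m$ holds $n$ samples $Z=(x,y)\in\mathbb R^d\times\mathbb R$ drawn from $P_m$, and all $N=Mn$ samples are independent. The residual is $r=\langle\theta,x\rangle-y$. The risks are
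$$f_m(\theta)=\tfrac12\mathbb E_{P_m}r^2,\qquad f=\frac1M\sum_m f_m .$$
We assume that $H=\nabla^2f$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$. We write $\theta^*$ for the minimizer of $f$ and $f^*=f(\theta^*)$.

**The scoring function:** We use the global-model score of [1]. On receiving $\theta$, a client sorts its samples so that $|r_{(1)}|\le\dots\le|r_{(n)}|$, breaking ties by index.

**The pacing function:** Local step $j$ applies a step size $\eta_{ji}\ge0$ to the sample of rank $i$. We record the pacing through the total exposure of each rank:
$$\sum_j\eta_{ji}=\frac{\tau w_i}{n},\qquad \frac1n\sum_i w_i=1,\qquad W=\max_i w_i .$$
The total step $\tau$ and the *profile* $w$ are the same for all clients and rounds. Subject to this, the mini-batches are arbitrary.

**The order:** A *curriculum* has $w_1\ge\dots\ge w_n$. This covers epochs of mini-batch SGD over growing sets of easiest samples, for any pacing function and any shuffling within an epoch. An *anti-curriculum* has nondecreasing $w$. Ordinary training has $w\equiv1$.

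> **Algorithm 1: One round of curriculum FL [1], with full participation**
>
> 1. The server broadcasts $\theta_t$.
> 2. Each client ranks its samples at $\theta_t$ and sets $\vartheta=\theta_t$.
> 3. For each local step $j$, it sets $\vartheta\leftarrow\vartheta-\sum_i\eta_{ji}\big(\langle\vartheta,x_{(i)}\rangle-y_{(i)}\big)x_{(i)}$.
> 4. The server sets $\theta_{t+1}$ to the average of the local models.

We will show that a round is an approximate gradient step on the *curriculum objective*
$$G=\frac1M\sum_mG_m,\qquad G_m(\theta)=\mathbb E\,\frac1{2n}\sum_{i=1}^n w_i\,r_{(i)}(\theta)^2 .$$
Here the ranking is recomputed at every $\theta$.

Let $q_u(X)$ denote the $u$-quantile of $|X|$, and put
$$\omega(u)=\sum_{i=1}^nw_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.$$
Two constants, associated with uniform and Laplace residuals, will set the scale of $G$:
$$c_{\rm U}=3\int_0^1\omega(u)\,u^2\,du,\qquad c_{\rm Lap}=\frac12\int_0^1\omega(u)\log^2(1-u)\,du .$$

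## 3. Curriculum on Data

**Assumption 1.** Each $P_m$ is log-concave, possibly supported on a subspace, and invariant under $Z\mapsto-Z$.

For example, one may take $y=\langle\theta_m,x\rangle+\xi$, where $x$ and $\xi$ are independent, symmetric and log-concave. Parameters, feature laws and noise laws may all vary between clients. The assumption does not require a linear model to hold at any client, and the pooled distribution need not be log-concave.

For $\alpha\in(0,1]$, call a centered law *$\alpha$-strongly log-concave* if, after whitening on its support, its density is $e^{-\alpha\|z\|^2/2}$ times a log-concave function. Every centered Gaussian has $\alpha=1$. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Effect of re-ranking on convexity

**Theorem 1.** *Under Assumption 1, the following hold for every $n$.*

*(a) For every profile $w$, the function $G_m$ is convex. So are $G_m-(\min_iw_i)f_m$ and $Wf_m-G_m$.*

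*(b) If $w$ is a curriculum and $P_m$ is $\alpha$-strongly log-concave, then $G_m-c\,\alpha\,c_{\rm U}f_m$ is convex.*

For a curriculum we also have $G_m\le c_{\rm U}f_m$ (Theorem 2). The modulus in (b) is therefore optimal up to the factor $c\alpha$, however aggressive the pacing is.

Without strong log-concavity, re-ranking can remove all of the curvature. Let $x$ and $y$ be independent and uniform on $[-1,1]$, and keep the easiest fraction $b$ of an infinite sample. For $|\theta|\le1-b$ and $u\le b$ we have $q_u(r)=u$, so the objective is constant on this interval. With the selection frozen, its second derivative would be $1/3$.

Symmetry cannot be dropped. Take $x\sim\mathcal N(0,1)$, $y\equiv1$, $n=2$ and $w=(2,0)$. Then
$$G(\theta)=\tfrac12-|\theta|/\sqrt\pi+O(\theta^2),$$
so $\theta^*=0$ is a strict local maximum. However, any log-concave client can restore Assumption 1 by training on the differences $Z-Z'$ of disjoint pairs of samples. The resulting risk is twice that of regression with a free intercept for each client.

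### 3.2 Effect of the pacing function and the order

**Theorem 2.** *Let Assumption 1 hold, let $w$ be monotone, and put $\rho=\max\{c_{\rm U}/c_{\rm Lap},\,c_{\rm Lap}/c_{\rm U}\}$.*

*(a) $G_m$ lies between $c_{\rm Lap}f_m$ and $c_{\rm U}f_m$. Every stationary point $\theta_w$ of $G$ satisfies $f(\theta_w)\le\rho f^*$. Some two-client federation has*
$$f(\theta_w)=\frac{(1+\rho)^2}{4\rho}\,f^*>0 .$$

*(b) Every curriculum has $c_{\rm Lap}\le c_{\rm U}\le6c_{\rm Lap}$, and hence $\rho\le6$. The anti-curriculum that weights the $k$ hardest samples equally and ignores the rest has $\rho\ge\frac16\log^2(n/k)$.*

*(c) If all clients are centered Gaussian, then $G_m=c_wf_m$, where $c_w>0$ depends only on $w$. In particular, $\theta_w=\theta^*$.*

Part (a) determines the worst-case cost of every monotone profile up to a factor 4. For equal steps following the default linear pacing of [1], $\omega(u)$ tends to $0.2-\log\max\{u,0.2\}$ as $n$ and the number of steps grow. This gives $\rho\approx1.51$.

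Part (c) justifies the zero-sum hypothesis of [1] for Gaussian clients, at the broadcast model and after dividing gradients by $c_w$. The example in (a) shows that no common rescaling makes the hypothesis true in general.

### 3.3 Effect of heterogeneity on pooled ranking

Suppose instead that we keep the easiest fraction $b$ of the pooled data. The large-sample objective is
$$G^{\rm pool}_b(\theta)=\frac1{2b}\int_0^bq_u(r)^2\,du,\qquad Z\sim\frac1M\sum_mP_m .$$
For identical clients this agrees with the large-sample objective of ranking within clients. Heterogeneity separates the two.

**Theorem 3.** *Fix $b\in(0,1)$.*

*(a) For every $d$, there is a federation of centered Gaussian clients for which $2^d-1$ of the open orthants each contain a local minimizer of $G_b^{\rm pool}$ that is not global.*

*(b) For every $A$, there is such a federation with $d=1$ for which the unique global minimizer of $G_b^{\rm pool}$ has risk at least $Af^*$, with $f^*>0$.*

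On these same federations, ranking within clients gives a convex quadratic minimized at $\theta^*$, by Theorem 2(c).

## 4. Curriculum on Clients

The second curriculum of [1] ranks clients by their mean loss. A stage that uses the $k$ easiest clients has the population objective
$$G_k^{\rm cl}(\theta)=\min_{|S|=k}\frac1k\sum_{m\in S}f_m(\theta).$$
This objective also compares different clients, and it also loses convexity.

**Proposition 1.** *Let $M=d$, and let client $m$ have $x\sim\mathcal N(0,I)$ and $y=\langle e_m,x\rangle$. For $1\le k<M$, the function $G^{\rm cl}_k$ has at least $\binom Mk$ strict local minimizers.*

**Proof.** Here $f_m=\frac12\|\theta-e_m\|^2$. At $\theta_S=\frac1k\sum_{m\in S}e_m$, every client in $S$ has strictly smaller loss than every client outside $S$. Near $\theta_S$, the objective is therefore the average of $f_m$ over $S$, whose unique minimizer is $\theta_S$. ∎

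Thus every choice of easy clients confirms itself. Adding a data curriculum leaves these points stationary, because $G_m=c_wf_m$.

## 5. Convergence Guarantees

We now run Algorithm 1 on one fixed dataset. Let $\Sigma_m=\mathbb E_{P_m}ZZ^\top$, and let $\Sigma$ be the average of these matrices. Choose $K\ge1$ such that $\Sigma_m\preceq K\Sigma$ for all $m$. The value $K=M$ always works.

After seeing the data, an adversary may replace up to $\epsilon n$ labels at each client. If $\epsilon>0$, we require the pacing to stop short of the hardest samples: $w_i=0$ for $i>(1-\nu)n$, where $\nu\ge2\epsilon$. If $\epsilon=0$, there is no such requirement and we put $\nu=1$. The functions $f$ and $G$ always refer to the clean distributions.

For $\delta\in(0,1)$, set $\Lambda=\log(eN/\delta)$ and
$$\Delta=C_0\,WK\Lambda^{5/2}\left(\frac{\sqrt{d/N}+\epsilon}{\sqrt\nu}+\tau\operatorname{tr}H\right),$$
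where $C_0$ is a sufficiently large absolute constant. The three terms account for sampling, corruption and client drift.

**Theorem 4.** *Let Assumption 1 hold, let $w$ be a curriculum, and let $\theta_w$ minimize $G$. With probability at least $1-\delta$, the following hold for all initializations $\theta_0$, all admissible corruptions and mini-batches, and all $T\ge1$.*

*(a) If $\Delta\le c_{\rm Lap}/12$, then $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$ satisfies*
$$G(\bar\theta_T)\le\Big(1+\frac{12\Delta}{c_{\rm Lap}}\Big)G(\theta_w)+\frac{\|\theta_0-\theta_w\|^2}{\tau T}.$$

*(b) If $G-\gamma f$ is convex for some $\gamma\in(0,1]$ and $\Delta\le\gamma/12$, then*
$$\|\theta_T-\theta_w\|^2\le\Big(1-\frac{\tau\gamma\mu}2\Big)^T\|\theta_0-\theta_w\|^2+\frac{60\,\Delta^2f^*}{\gamma^2\mu}.$$

By Theorem 1, one may take $\gamma=w_n$ whenever the pacing reaches the full dataset. For $\alpha$-strongly log-concave clients, one may take $\gamma=c\alpha c_{\rm U}$ for any curriculum. Since $0\le\omega\le W$ and $\int\omega=1$, we have $c_{\rm U}\ge W^{-2}$. These constants therefore hide no dependence on $n$.

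Choose $\tau\operatorname{tr}H=\sqrt{d/N}+\epsilon$. For fixed $W,K,\nu,\gamma$, the limiting squared error in (b) is then
$$\tilde O\big((d/N+\epsilon^2)\,f^*/\mu\big).$$
Up to logarithms, this is the rate of robust Gaussian regression on a single machine [11]. It holds even when $n\ll d$ and when the curriculum discards most samples in every round. For Gaussian clients the target is $\theta^*$ itself, however much their own optima differ.

With $M=1$, part (a) shows that gradient descent finds a $(1+o(1))$-approximate minimizer of the expected least trimmed squares objective as $N$ grows. This holds for any fixed retained fraction and without a correctly specified model.

## 6. Conclusion

Ranking within clients preserves a convexity that ranking across heterogeneous clients can destroy. This convexity yields global convergence, and it bounds the cost of any easy-first pacing by a constant factor in risk.

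The results concern linear least squares with a scalar response. They do not establish the accuracy gains reported in [1] for deep classifiers, and Theorem 4 requires full participation and a small total local step. The exact worst-case risk ratio over all curricula remains open. Theorem 2 places it between $49/24$ and $6$, since $\rho\to6$ when only the easiest of $n\to\infty$ samples is used.

---

# Supplementary Document

Section S1 collects standard facts and two elementary lemmas. Section S2 proves Theorem 1, Section S3 proves Theorems 2 and 3, and Section S4 proves Theorem 4. Section S5 discusses related work.

## S1. Preliminary

We use the following facts.

**(F1)** Marginals of log-concave functions are log-concave [12]. Consequently, log-concavity of a law is preserved by linear maps and by adding an independent centered Gaussian. The same holds for $\alpha$-strong log-concavity. Indeed, a whitened linear image is an orthogonal projection of the whitened vector, and appending independent Gaussian coordinates preserves the property because $\alpha\le1$.

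**(F2)** An isotropic log-concave density on $\mathbb R^2$ is at least $2^{-16}$ on the centered disc of radius $1/9$ [13, Theorem 5.14].

**(F3)** A log-concave vector $X$ satisfies $\Pr\big(\|X\|>t(\mathbb E\|X\|^2)^{1/2}\big)\le e^{1-t}$ [13, Lemma 5.17].

**(F4)** Suppose a function of $N$ independent variables changes by at most $a$ when any one variable is replaced. Then it is within $a\sqrt{Nt/2}$ of its mean with probability at least $1-2e^{-t}$ [14].

**(F5)** Let $X_i$ be independent centered symmetric $k\times k$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le V$. Then $\|\sum_iX_i\|\le C(\sqrt{Vt}+at)$ with probability at least $1-2ke^{-t}$ [15].

For $v\in\mathbb R^{d+1}$, define $\mathcal G_m(v)$ in the same way as $G_m$, using the residual $r=\langle v,Z\rangle$. Thus $G_m(\theta)=\mathcal G_m(\theta,-1)$.

**Lemma 1.** *Under Assumption 1, $\mathcal G_m$ is differentiable, and*
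$$\mathcal G_m(v)=\frac12\int_0^1\omega(u)\,q_u(\langle v,Z\rangle)^2\,du,\qquad \nabla\mathcal G_m(v)=\mathbb E\,\frac1n\sum_iw_i\,r_{(i)}Z_{(i)} .$$

**Proof.** The variable $|r_{(i)}|$ has the law of $q_{U}(r)$ with $U\sim\mathrm{Beta}(i,n-i+1)$. This gives the first formula.

If $r$ is nondegenerate, ties have probability zero, so the sum defining $\mathcal G_m$ is almost surely differentiable at $v$. It is locally Lipschitz with an integrable constant, and dominated convergence gives the second formula. If $r=0$ almost surely, then $\mathcal G_m(v+z)=O(\|z\|^2)$ and both sides vanish. ∎

Since $\omega(u)=\mathbb E\,w_{1+\mathrm{Bin}(n-1,u)}$, the function $\omega$ inherits the monotonicity of $w$. For a curriculum, there is therefore a nonnegative measure $\Omega$ on $(0,1]$ with
$$\omega(u)=\int\mathbf 1\{u\le b\}\,d\Omega(b),\qquad c_{\rm U}=\int b^3\,d\Omega(b).\tag{1}$$

**Lemma 2.** *If $X$ is symmetric and log-concave with $\mathbb EX^2=1$, then for $b\in(0,1]$,*
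$$\frac{b^3}6\le\frac12\int_0^b\log^2(1-u)\,du\le\int_0^bq_u(X)^2\,du\le b^3 .$$
*The last two inequalities are equalities at $b=1$.*

**Proof.** The density of $|X|$ is nonincreasing, so $q_u/u$ is nondecreasing. The function $t\mapsto-\log\Pr(|X|>t)$ is convex on $[0,\infty)$ by (F1) and vanishes at $0$. Hence $q_u/(-\log(1-u))$ is nonincreasing.

It follows that each of $3u^2-q_u^2$ and $q_u^2-\frac12\log^2(1-u)$ is first nonnegative and then nonpositive. Both integrate to zero over $(0,1)$, so their integrals over $(0,b)$ are nonnegative. The first inequality follows from $-\log(1-u)\ge u$. ∎

## S2. Convexity Theory

### S2.1 Log-concave clients

**Lemma 3.** *Let $p:\mathbb R^2\to(0,\infty)$ be log-concave, with every section $p(r,\cdot)$ integrable. Then*
$$\varphi(r)=\min_a\int(s-a)^2p(r,s)\,ds$$
*is log-concave. If $p$ is even, then $\varphi$ is nonincreasing on $[0,\infty)$.*

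**Proof.** Put $A^\pm(r,a)=\int(s-a)_\pm^2\,p(r,s)\,ds$. These functions are finite and positive, and they are jointly log-concave in $(r,a)$ by (F1). For fixed $r$, the ratio $A^+/A^-$ decreases continuously from $\infty$ to $0$ as $a$ increases.

Let $r=(1-\lambda)r_0+\lambda r_1$ with $0<\lambda<1$, and fix $a$. Put $a_0=a+\lambda t$ and $a_1=a-(1-\lambda)t$, so that $a=(1-\lambda)a_0+\lambda a_1$. By the intermediate value theorem, some $t$ makes the ratios at $(r_0,a_0)$ and $(r_1,a_1)$ equal. For some $\pi\in(0,1)$ and $i=0,1$, we can then write
$$A^+(r_i,a_i)=\pi B_i,\qquad A^-(r_i,a_i)=(1-\pi)B_i,\qquad B_i\ge\varphi(r_i).$$
Applying log-concavity to $A^+$ and $A^-$ separately gives
$$A^+(r,a)+A^-(r,a)\ge B_0^{1-\lambda}B_1^\lambda\ge\varphi(r_0)^{1-\lambda}\varphi(r_1)^\lambda .$$
Minimizing over $a$ proves that $\varphi$ is log-concave. If $p$ is even, so is $\varphi$, and an even log-concave function is nonincreasing on $[0,\infty)$. ∎

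Call a pair $(R,S)$ *regular* if it is the sum of a symmetric log-concave vector and an independent nondegenerate centered Gaussian. Its density $p$ is then positive, smooth, even and log-concave. Moreover, $p$ and its derivatives decay exponentially, which justifies the differentiations below.

The next lemma is the theorem of Meyer, Reisner and Ball [9, 10]. We prove it because we need formula (2).

**Lemma 4.** *If $Z$ is symmetric and log-concave, then $v\mapsto q_u(\langle v,Z\rangle)$ is a seminorm for every $u\in(0,1)$.*

**Proof.** Homogeneity is clear. It remains to show that $h_u(t)=q_u(R+tS)$ is convex for every symmetric log-concave pair $(R,S)$.

Suppose first that the pair is regular. By symmetry,
$$\int_{\mathbb R}\int_{-\infty}^{h_u(t)-ts}p(r,s)\,dr\,ds=\frac{1+u}2 .$$
By the implicit function theorem, $h_u(t)$ is smooth in $(u,t)\in[0,1)\times\mathbb R$. Differentiating in $t$ gives
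$$\int(h_u'-s)\,p(h_u-ts,s)\,ds=0 .$$
Differentiating again at $t=0$ gives
$$h_u''\,p_R(h_u)+\int(h_u'-s)^2\,\partial_rp(h_u,s)\,ds=0,$$
where $p_R$ is the density of $R$. The first identity says that $h_u'(0)$ is the minimizing $a$ in the definition of $\varphi(h_u)$. The integral in the second identity is therefore $\varphi'(h_u)$. Thus, at $t=0$,
$$h_u'=\mathbb E[S\mid R=h_u],\qquad h_u''=-\frac{\varphi'(h_u)}{p_R(h_u)} .\tag{2}$$
Lemma 3 gives $h_u''(0)\ge0$. Applying this to the regular pair $(R+tS,S)$ covers every $t$.

For a general pair, add a Gaussian and let its variance tend to zero. The quantiles converge, because the quantile function of the limit is continuous on $(0,1)$. Convexity passes to the limit. ∎

### S2.2 Strongly log-concave clients

**Lemma 5.** *Let $(R,S)$ be symmetric and $\alpha$-strongly log-concave, and put $\Phi(t)=\int_0^bq_u(R+tS)^2\,du$. Then*
$$t\mapsto\Phi(t)-c\,\alpha b^3\,\mathbb E(R+tS)^2$$
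*is convex.*

**Proof.** The case $b=1$ is immediate, so let $b<1$. By (F1) and the approximation used in Lemma 4, we may assume that the pair is regular. The integrals converge because $q_u\le q_b$. As before, it suffices to bound
$$\tfrac12\Phi''(0)=I_1+I_2,\qquad I_1=\int_0^b(h_u')^2\,du,\qquad I_2=\int_0^bh_uh_u''\,du .$$
By homogeneity, assume $\mathbb ER^2=1$. Write $S=\lambda R+\kappa Y$ with $(R,Y)$ isotropic and $\kappa>0$. Then $\mathbb ES^2=\lambda^2+\kappa^2$.

*The component orthogonal to $R$.* The function $e^{\alpha r^2/2}p(r,s)$ is even and log-concave. By Lemma 3, $e^{\alpha r^2/2}\varphi(r)$ is nonincreasing for $r\ge0$, which means $-\varphi'(r)\ge\alpha r\varphi(r)$.

Also, $\varphi(r)=\kappa^2p_R(r)\operatorname{Var}(Y\mid R=r)$. By (F2), this is at least $c\kappa^2$ for $|r|\le1/18$. Lemma 2 gives $q_b(R)\ge b/\sqrt6\ge b/18$. Now use (2) and substitute $r=h_u$, so that $du=2p_R(r)\,dr$:
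$$I_2=-2\int_0^{q_b(R)}r\varphi'(r)\,dr\ge2\alpha\int_0^{b/18}r^2\varphi(r)\,dr\ge c\,\alpha b^3\kappa^2 .\tag{3}$$

*The component along $R$.* By (2), $h_u'=\lambda q_u(R)+\kappa\,\mathbb E[Y\mid R=h_u]$. The conditional expectation is the derivative of $q_u(R+tY)$ at $t=0$. By the triangle inequality from Lemma 4, its absolute value is at most $q_u(Y)$. Hence
$$\lambda^2q_u(R)^2\le2(h_u')^2+2\kappa^2q_u(Y)^2 .$$
Integrating over $(0,b)$ and applying Lemma 2 gives
$$\lambda^2b^3\le12I_1+12\kappa^2b^3 .\tag{4}$$

Since $\alpha\le1$, inequalities (3) and (4) imply $\alpha b^3(\lambda^2+\kappa^2)\le C(I_1+I_2)$. ∎

**Proof of Theorem 1.** By Lemmas 1 and 4, $\mathcal G_m$ is a nonnegative mixture of squared seminorms, so it is convex. This uses only $w_i\ge0$. Applying it to the weights $w_i-\min_jw_j$ and $W-w_i$ gives the rest of (a).

For (b), restrict to a line $\theta+t\zeta$. Apply Lemma 5 with $R=\langle\theta,x\rangle-y$ and $S=\langle\zeta,x\rangle$, and integrate against the measure $\Omega$ of (1). ∎

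The same computation bounds the curvature from above, which gives the conditioning statement in Section 1. Keep the notation of Lemma 5.

- Since $|h_u'|\le q_u(S)$, Lemma 2 gives $I_1\le b^3\,\mathbb ES^2$.
- Integration by parts gives $I_2\le\int_{\mathbb R}\varphi\le\kappa^2$. This is at most $Cb^3\kappa^2$ when $b$ is bounded away from zero.

For small $b$, the bound $I_2\le Cb^3\kappa^2$ needs $|\varphi'(r)|\le C\kappa^2r$ near zero, which is a smoothness property of the density. Thus "conditioning" in Section 1 refers to the ratio between the upper growth constant $c_{\rm U}$ and the strong convexity modulus $c\alpha c_{\rm U}$. The only upper bound on curvature used below is the one in Theorem 1(a).

## S3. Effect of the Order and of Pooling

**Proof of Theorem 2.** For a curriculum, Lemmas 1 and 2 together with (1) give
$$c_{\rm Lap}f_m\le G_m\le c_{\rm U}f_m,\qquad c_{\rm U}\le6c_{\rm Lap}.$$
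For an anti-curriculum, applying the same comparison to $W-\omega$ gives $c_{\rm U}f_m\le G_m\le c_{\rm Lap}f_m$. In either case $G$ is coercive, and by Theorem 1 its stationary points are its global minimizers. The inequality $G(\theta_w)\le G(\theta^*)$ now yields $f(\theta_w)\le\rho f^*$.

For the lower bound, take $d=1$ and two clients with samples $(\xi_1,0)$ and $(\xi_2,\xi_2)$. Let $\xi_1$ be centered uniform with variance $v_1=1/c_{\rm U}$, and let $\xi_2$ be centered Laplace with variance $v_2=1/c_{\rm Lap}$. Then
$$4G=\theta^2+(1-\theta)^2,\qquad 4f=v_1\theta^2+v_2(1-\theta)^2 .$$
So $\theta_w=1/2$, and
$$\frac{f(\theta_w)}{f^*}=\frac{(v_1+v_2)^2}{4v_1v_2}=\frac{(1+\rho)^2}{4\rho}.$$

For the anti-curriculum in (b), $2c_{\rm Lap}$ is the average second moment of the $k$ largest among $n$ standard exponential variables. The $j$th largest has mean $\sum_{l=j}^n1/l$, which is at least $\log(n/k)$ for $j\le k$. Hence $c_{\rm Lap}\ge\frac12\log^2(n/k)$, while $c_{\rm U}\le3$.

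For (c), a centered Gaussian residual satisfies $q_u(r)^2=q_u(\xi)^2\,\mathbb Er^2$ with $\xi\sim\mathcal N(0,1)$. Lemma 1 gives the claim with $c_w=\int_0^1\omega(u)q_u(\xi)^2\,du$. ∎

**Proof of Theorem 3.** Let $\xi\sim\mathcal N(0,1)$ and $\Psi(t)=\Pr(|\xi|\le t)$, with $\Psi(\infty)=1$.

(a) For each $j\le d$, take two clients with law $(\xi e_j,\xi)$ and one with law $(\xi e_j,-\xi)$. Add clients with law $(0,\sigma\xi)$ until they form a fraction $\pi>\max\{b,1-b\}$ of all clients. For $t>0$, the pooled distribution function of $|r|$ is
$$F_\theta(t)=\pi\Psi(t/\sigma)+\frac1M\sum_{j=1}^d\psi_t(\theta_j),\qquad \psi_t(a)=2\Psi\Big(\frac t{|a-1|}\Big)+\Psi\Big(\frac t{|a+1|}\Big).$$
The objective is the continuous function
$$G_b^{\rm pool}(\theta)=\frac1b\int_0^\infty t\,\big(b-F_\theta(t)\big)_+\,dt .$$
For every $\theta$, the integrand vanishes for $t\ge t_0=\sigma\Psi^{-1}(b/\pi)$. It is positive for small $t>0$, because $1-\pi<b$. Any change of $\theta$ that strictly increases $F_\theta$ on $(0,t_0]$ therefore strictly decreases the objective.

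Choose $\sigma$ so small that $\Psi(t_0)<1/3$. For $0<t\le t_0$ we then have
$$\psi_t(0)<1<\psi_t(-1),\qquad \psi_t(a)<2<\psi_t(1)\quad\text{for all }a\le0 .\tag{5}$$
Clipping a coordinate to $[-1,1]$ does not decrease $\psi_t$, so the objective attains a minimum on each closed orthant. By (5), a zero coordinate can be strictly improved within that orthant. The minimizer is therefore interior, and so it is a local minimizer on $\mathbb R^d$. Again by (5), a point with a negative coordinate is strictly improved by setting that coordinate to $1$. Only the positive orthant can contain a global minimizer.

(b) Fix a rational $\pi$ with $\max\{b,1-b\}<\pi<1$. Give a fraction $\pi$ of the clients the law $(\sigma\xi,0)$ and the rest the law $(\xi,\xi)$. The objective vanishes exactly when $\Pr(r=0)\ge b$, which happens only at $\theta=0$. Now $f(0)=(1-\pi)/2$, while $0<f^*\le f(1)=\pi\sigma^2/2$. Let $\sigma\to0$. ∎

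## S4. Convergence Theory

Throughout this section, $w$ is a curriculum and $\Delta\le1$. Both parts of Theorem 4 imply the latter, since $c_{\rm Lap}\le c_{\rm U}\le\int b\,d\Omega(b)=1$. In particular, $N\ge\max\{d,2\}$ and
$$\beta:=K\Lambda^{5/2}\sqrt{d/N}\le1 .$$
With $w_{n+1}=0$, we will use the decomposition
$$w_i=\sum_k(w_k-w_{k+1})\mathbf 1\{i\le k\}.\tag{6}$$
Its coefficients are nonnegative and sum to $W$.

### S4.1 Uniform concentration of ranked gradients

Whiten the clean samples by setting $Y=\Sigma^{-1/2}Z$, working in the range of $\Sigma$ if it is singular. Then $\mathbb EYY^\top\preceq KI$ at every client, and these matrices average to $I$. Define
$$\hat\Sigma=\frac1N\sum YY^\top,\qquad \hat g(v)=\frac1N\sum_{m,i}w_i\langle v,Y_{m,(i)}\rangle Y_{m,(i)},\qquad g(v)=\mathbb E\hat g(v),$$
where each client ranks by $|\langle v,Y\rangle|$. By Lemmas 1 and 4, $g$ is the gradient of a convex function.

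**Lemma 6.** *Let $B=C_1K\Lambda^2$, where $C_1$ is a large absolute constant. With probability at least $1-\delta$:*

1. *every sample has $\|x\|^2\le CK\Lambda^2\operatorname{tr}H$, and $\|\hat\Sigma-I\|\le C\beta$;*
2. *$\frac1N\sum(\langle v,Y\rangle^2-B)_+\le C\beta$ for all $\|v\|\le2$;*
3. *$\|\hat g(v)-g(v)\|\le CW\beta\|v\|$ for all $v$.*

**Proof.** We choose the constants so that each part adds at most $\delta/3$ to the failure probability.

*Part 1.* By (F3) and a union bound, all samples satisfy the bound on $\|x\|^2$, as well as $\|Y\|^2\le B_0:=CKd\Lambda^2$. By (F3) and Cauchy–Schwarz, truncating at $B_0$ changes $\mathbb EYY^\top$ by at most $CK/N$ in norm. Apply (F5) to the centered truncated matrices, with $a=B_0$, $V=B_0N$ and $t=C\Lambda$. This gives the claim. In particular, $\|\hat\Sigma\|\le C$.

*Part 2.* Let $\mathcal V$ be a $1/N$-net of the ball of radius $2$, with $\log|\mathcal V|\le Cd\Lambda$. By (F3), $\mathbb E(\langle v,Y\rangle^2-B)_+\le K/N$ on this ball. By (F4) and a union bound,
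$$\frac1N\sum\min\{\langle v,Y\rangle^2,B\}\ge\|v\|^2-C\beta\qquad(v\in\mathcal V).$$
Subtracting this from $v^\top\hat\Sigma v\le\|v\|^2+C\beta$ proves part 2 on the net. The function in part 2 is $C$-Lipschitz on the ball because $\|\hat\Sigma\|\le C$. The bound therefore extends to the whole ball.

*Part 3 on the net.* Fix $v,z\in\mathcal V$. In $\langle\hat g(v),z\rangle$, clip each product $\langle v,Y\rangle\langle z,Y\rangle$ to $[-B,B]$, keeping the ranks unchanged. We have
$$(|st|-B)_+\le\tfrac12(s^2-B)_++\tfrac12(t^2-B)_+ .$$
Hence clipping changes the statistic by at most $CW\beta$ on the event of part 2, and it changes the mean by at most $WK/N$.

Fix one sample. The $k$ easiest samples of its client always consist of the $k-1$ easiest among the others, together with one more sample. By (6), replacing the fixed sample therefore changes the clipped statistic by at most $2WB/N$. Now (F4) and a union bound over $\mathcal V^2$ give $|\langle\hat g(v)-g(v),z\rangle|\le CW\beta$. Since $\mathcal V$ approximates every unit vector to within $1/2$,
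$$\|\hat g(v)-g(v)\|\le CW\beta\qquad(v\in\mathcal V).$$

*Part 3 off the net.* The map $\hat g$ is discontinuous, so we use a one-sided estimate. Since $w$ is nonincreasing, the empirical objective
$$\hat{\mathcal G}(v)=\frac1{2N}\sum_{m,i}w_i\langle v,Y_{m,(i)}\rangle^2$$
is a minimum, over all rankings within clients, of quadratics whose Hessians are at most $W\hat\Sigma$. The vector $\hat g(v)$ is the gradient of a quadratic attaining this minimum at $v$. Thus
$$\hat{\mathcal G}(v')\le\hat{\mathcal G}(v)+\langle\hat g(v),v'-v\rangle+CW\|v'-v\|^2 .$$
Add the same inequality with $v$ and $v'$ exchanged, and use the monotonicity of $g$. With $D=\hat g-g$, we get
$$\langle D(v)-D(v'),v-v'\rangle\le CW\|v-v'\|^2 .\tag{7}$$
Let $\|v\|=1$ and $D(v)\ne0$. Choose $v'\in\mathcal V$ within $1/N$ of $v-\frac2N D(v)/\|D(v)\|$. Then $\|v-v'\|\le3/N$ and $\langle D(v),v-v'\rangle\ge\|D(v)\|/N$. Inequality (7) gives
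$$\|D(v)\|\le3\|D(v')\|+CW/N\le CW\beta .$$
Homogeneity completes the proof. ∎

### S4.2 Corruption and local steps

Write $\|\zeta\|_A^2=\zeta^\top A\zeta$.

**Lemma 7.** *On the event of Lemma 6, every round satisfies*
$$\theta_{t+1}=\theta_t-\tau\big(\nabla G(\theta_t)+e_t\big),\qquad\|e_t\|_{H^{-1}}\le\Delta\sqrt{f(\theta_t)} .$$

**Proof.** Write $\theta=\theta_t$ and $f=f(\theta)$, and fix $\zeta$ with $\|\zeta\|_H=1$. Put $v=\Sigma^{1/2}(\theta,-1)$ and $z=\Sigma^{1/2}(\zeta,0)$. Then
$$r=\langle v,Y\rangle,\qquad\langle\zeta,x\rangle=\langle z,Y\rangle,\qquad\|v\|^2=2f,\qquad\|z\|=1 .$$
In particular, $\frac1N\sum r^2\le Cf$. We bound three contributions to $\langle e_t,\zeta\rangle$.

*Sampling.* Lemma 1 gives $\langle g(v),z\rangle=\langle\nabla G(\theta),\zeta\rangle$. By Lemma 6, the clean ranked gradient has error at most $CW\beta\sqrt f$ in direction $\zeta$.

*Corruption.* Suppose $\epsilon>0$, and fix $k\le(1-\nu)n$. Let client $m$ have $s\le\epsilon n$ corrupted labels, and let $\lambda_m$ be its $(k+s)$th smallest clean absolute residual. Both before and after corruption, its $k$ easiest samples have absolute residuals at most $\lambda_m$. At least $\nu n/2$ clean absolute residuals are at least $\lambda_m$, so
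$$n\lambda_m^2\le\frac2\nu\sum_ir_{mi}^2 .\tag{8}$$

The uncorrupted members of the two selections are initial segments of one ordering, with lengths in $[k-s,k]$. The two gradient sums therefore differ by a combination of at most $2\epsilon n$ feature vectors, with coefficients at most $2\lambda_m$ in absolute value.

By part 2 of Lemma 6, any set of at most $2\epsilon N$ samples satisfies $\frac1N\sum\langle z,Y\rangle^2\le2\epsilon B+C\beta$. By Cauchy–Schwarz, (6) and (8), corruption contributes at most
$$CW\Big(\frac{\epsilon f}\nu\Big)^{1/2}(\epsilon B+\beta)^{1/2}\le CW\big(\epsilon\sqrt B+\beta\big)\sqrt{f/\nu}.$$

*Drift.* Let $\tilde r$ denote the observed residuals at $\theta$, and put $\sigma_m^2=\frac1n\sum_iw_i\tilde r_{m,(i)}^2$. Then
$$\frac1M\sum_m\sigma_m^2\le CWf .$$
For $\epsilon=0$ this is immediate. For $\epsilon>0$ it follows from (6), (8) and $2\epsilon\le\nu$.

Let $X=\max\|x\|$ over all samples. Since $\Delta\le1$ and $C_0$ is large, $\tau X^2\le1$. The displacement $U_j=\vartheta_j-\theta$ of client $m$ after step $j$ satisfies
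$$U_j=\Big(I-\sum_i\eta_{ji}x_{(i)}x_{(i)}^\top\Big)U_{j-1}-\sum_i\eta_{ji}\tilde r_{(i)}x_{(i)} .$$
The matrix in parentheses has norm at most one, so $\|U_j\|\le\tau X\sigma_m$ for all $j$.

The final displacement equals $-\tau$ times the observed ranked gradient, minus $\sum_{j,i}\eta_{ji}\langle x_{(i)},U_{j-1}\rangle x_{(i)}$. In direction $\zeta$, this last sum has absolute value at most
$$\tau^2X^2\sigma_m\Big(\frac1n\sum_iw_i\langle\zeta,x_{(i)}\rangle^2\Big)^{1/2}.$$
Average over clients, apply Cauchy–Schwarz, and divide by $\tau$. Drift contributes at most $CW\tau X^2\sqrt f$.

Since $X^2\le CK\Lambda^2\operatorname{tr}H$, the three contributions sum to at most $\Delta\sqrt f$. ∎

### S4.3 The global iterates

**Proof of Theorem 4.** Write
$$E_t=\|\theta_t-\theta_w\|^2,\qquad a_t=\|\theta_t-\theta_w\|_H,\qquad G_t=G(\theta_t),\qquad f_t=f(\theta_t),$$
and put $G^*=G(\theta_w)$ and $f_w=f(\theta_w)$. Since $Wf-G$ is convex, $\|\nabla G(\theta_t)\|^2\le2WL(G_t-G^*)$. The definition of $\Delta$ gives $\tau WL\le\Delta$. Expanding the square and using Lemma 7,
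$$E_{t+1}\le E_t-2\tau\langle\nabla G(\theta_t),\theta_t-\theta_w\rangle+2\tau\Delta a_t\sqrt{f_t}+4\tau\Delta(G_t-G^*)+2\tau\Delta^3f_t .\tag{9}$$

(a) Put $\chi=\Delta/c_{\rm Lap}$, so that $\Delta\le\chi\le1/12$. By Theorem 2, both $f_t$ and $f_w$ are at most $G_t/c_{\rm Lap}$. The triangle inequality for residuals gives
$$a_t\le\sqrt{2f_t}+\sqrt{2f_w}\le2\sqrt{2G_t/c_{\rm Lap}} .$$
By convexity, the inner product in (9) is at least $G_t-G^*$. Since $4\sqrt2+4+2\le12$, we obtain
$$E_{t+1}\le E_t-2\tau\big[(1-6\chi)G_t-G^*\big].$$
Sum over $t<T$ and apply Jensen's inequality. The claim follows from $(1-6\chi)^{-1}\le1+12\chi\le2$.

(b) The inner product in (9) is now at least $G_t-G^*+\gamma a_t^2/2$. Also, $\sqrt{f_t}\le\sqrt{f_w}+a_t$. Since $\Delta\le1/12$, the terms involving $G_t-G^*$ have a nonpositive sum, and
$$E_{t+1}\le E_t-\tau\gamma a_t^2+2\tau\Delta a_t\big(\sqrt{f_w}+a_t\big)+\tau\Delta^2(f_w+a_t^2).$$
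Now use
$$2\Delta a_t\sqrt{f_w}\le\frac{\gamma a_t^2}4+\frac{4\Delta^2f_w}\gamma,\qquad 2\Delta+\Delta^2\le\frac\gamma4,\qquad a_t^2\ge\mu E_t .$$
These give
$$E_{t+1}\le\Big(1-\frac{\tau\gamma\mu}2\Big)E_t+\frac{5\tau\Delta^2f_w}\gamma .$$
Iterate, and use $f_w\le6f^*$ from Theorem 2. ∎

## S5. Related Work

**Curricula and loss-based selection.** The algorithm, the global-model score and the client curriculum come from [1]. Loss-based selection at clients is also used to reduce drift in [16]. Objectives that weight ranked losses are studied as L-statistics in [17]. The average of the *largest* convex losses is convex for any data [18]. The content of Theorem 1 lies in the other profiles, especially curricula.

Shah, Wu and Sanghavi [7] show that SGD on the smallest loss in a batch follows a nonconvex surrogate. They prove that its stationary point is unique in the noiseless case without outliers. Their rule is the profile $w=(n,0,\dots,0)$, so Theorem 1 shows that its population objective for least squares is convex under Assumption 1, with any amount of noise.

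Shen and Sanghavi [6] analyze iterative trimming around a ground-truth model, and their guarantee for mixed regression is local. Awasthi, Das, Kong and Sen [8] obtain error $O(\sigma\epsilon\log(1/\epsilon))$ for Gaussian regression, trimming a fraction of order $\epsilon$. These two works allow feature laws that are not log-concave, so our results do not subsume theirs. Under Assumption 1, we remove the need for a common ground truth, allow any fixed retained fraction, and obtain global convergence for the ranked objective itself.

**Convex geometry.** Lemma 4 is due to Meyer and Reisner and, independently, to Ball [9]. Bobkov [10] extends it to a wider class of measures, and it is used for chance constraints in [19]. Formula (2) is the quantile sensitivity formula of Gouriéroux, Laurent and Scaillet [20]. The device of balancing two half-integrals, used in Lemma 3, also appears in [21], and we claim no novelty for that lemma. Lemma 2 is a standard single-crossing comparison whose limit as $b\to0$ gives Hensley's constants [22]. The two-client example in Theorem 2 is the extremal case of Kantorovich's inequality. To our knowledge, the application to rank-based training, the curvature bound of Lemma 5, and Theorems 2–4 are new.
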